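# Decomposition of Random Three-Way Arrays With One Known Factor Matrix: Optimal Error in Polynomial Time up to the Parameter-Counting Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Knowing one factor matrix of a PARAFAC model has been observed to lower its Cramér–Rao bound (CRB) only slightly. This paper shows that the same knowledge greatly extends the range in which the model can provably be fitted. We consider real $I\times J\times K$ arrays whose dimensions grow proportionally, observed in white Gaussian noise. Two factor matrices are Gaussian and unknown, and the third is random (Gaussian or binary) and known. The rank $F$ may be any fixed fraction $\alpha<1$ of $IJK/(I+K)$, the asymptotic limit for a finite CRB. A message-passing estimator that uses no training reaches the asymptotic minimum mean squared error, within any fixed tolerance, in $O(IJKF)$ operations. This error solves a scalar equation. It is zero without noise and, asymptotically, does not exceed the CRB at any fixed signal-to-noise ratio. For $N\times N\times N$ arrays the result covers ranks $\beta N^2$ for every $\beta<1/2$, whereas known blind polynomial-time algorithms stop near $N^{3/2}$.**

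***Index Terms*—Approximate message passing, Cramér–Rao bound, minimum mean squared error, multiuser detection, PARAFAC.**

## I. Introduction

Parallel factor (PARAFAC) analysis writes a three-way array as a sum of $F$ rank-one terms. In code-division multiple access, the three factor matrices hold the antenna responses, spreading codes, and symbols of $F$ users [2]. Liu and Sidiropoulos [1] derived the CRB for this model and found by simulation that alternating least squares (ALS) comes close to it on small problems. On that basis they proposed the CRB as a design tool. They also computed the bound with one matrix, such as the code matrix, known, and found little change.

A designer who uses the CRB needs to know how many users a feasible receiver can serve at that accuracy. For an $N\times N\times N$ array, parameter counting allows on the order of $N^2$ users. Algorithmic guarantees fall far short of this. Kruskal's range [3], recently made algorithmic by Sivan [4], is linear in $N$, as is the range of Koszul–Young flattenings [5]. For random factors, polynomial-time methods reach about $N^{3/2}$ [6], [7], and a lower bound for low-degree polynomials suggests that blind methods can go no further [8].

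PARAFAC with one known matrix has been studied algebraically in [9]. The closest guarantees at high load concern blind demixing [10], [11]. There each user has a separate random encoding matrix, and the best results reach the parameter count up to logarithmic factors.

This paper treats the random model with one known matrix at every load below the counting bound. Its first contribution is an efficient estimator whose limiting error is computed exactly. The second is a proof that no estimator, of any complexity, has a smaller limiting error. The third is a comparison showing that this error never exceeds the CRB.

The estimator is a form of approximate message passing [12]. Bilinear versions, with heuristic performance predictions, appear in [13], [14]. The rigorous theory in [15]–[17] applies to our model only if $I$ and $K$ stay fixed while $J$ grows. When all three grow, one iteration multiplies the known matrix by $IK\gg J$ vectors, so the usual conditioning argument has no randomness left to use. The norm of that matrix also diverges, so the iteration is not uniformly Lipschitz. Lemmas 2 and 3 overcome these two obstacles.

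Several ideas are borrowed. Moment expansions for message passing come from [18]. Spectral initialization, and its analysis through an auxiliary iteration, come from [19], [20]. Proving optimality by integrating an algorithm's error goes back to [21], [22].

Section II defines the model and the estimator. Section III states the results, and Section IV discusses them. Section V analyzes the scalar recursion and the CRB, and Section VI concludes. The longer derivations are in the Appendices. The following notation is used.

| Symbol | Meaning |
|---|---|
| $a_f,b_f,c_f$ | $f$th columns of $\mathbf A,\mathbf B,\mathbf C$ |
| $R_j$ | $j$th $I\times K$ slice of an array $R$ |
| $R(b)$ | the matrix $\sum_j b_jR_j$ |
| $\otimes,\ \odot,\ \diamond$ | Kronecker, Khatri–Rao, and Hadamard products |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert,\ \lVert\cdot\rVert_{\rm F}$ | Euclidean, operator, and Frobenius norms |
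| $\kappa$ | a positive constant, not the same at each occurrence |

## II. Trilinear Modeling With One Known Matrix

We observe $\mathbf B$ and the slices

$$Y_j=\sum_{f=1}^F b_{j,f}M_f+\sigma Z_j,\qquad M_f=a_fc_f^{\rm T},\qquad j=1,\dots,J. \tag{1}$$

All entries of $\mathbf A,\mathbf B,\mathbf C,Z$ are real and independent. Those of $\mathbf A$, $\mathbf C$, and $Z$ are centered Gaussian with variances $1/I$, $1/K$, and $1$. Those of $\mathbf B$ are either all $\mathcal N(0,1/J)$ or all uniform on $\{\pm J^{-1/2}\}$.

Put $n=I+K$. Throughout, $n\to\infty$, the ratio $J/n$ has a positive finite limit, and

$$\mu_n=\frac In\to\mu\in(0,1),\qquad \alpha_n=\frac{F(I+K)}{IJK}\to\alpha\in(0,1),\qquad \sigma^2=\frac\nu n, \tag{2}$$

with $\nu\ge0$ fixed. Write $\mu'=1-\mu$. The signal-to-noise ratio (SNR) per array entry tends to $\alpha/\nu$.

Knowledge of $\mathbf B$ removes the permutation ambiguity, and working with $M_f$ removes the scale ambiguity. We therefore use

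$$\mathrm{MSE}=\frac1F\sum_f E\|\hat M_f-M_f\|_{\rm F}^2 .$$

The zero estimate has MSE equal to one.

### A. The Estimator

The estimator is given $\alpha,\mu,\nu$. Put $\tau_0=\nu+\alpha$. If $\mu\mu'\tau_0^2\ge1$, it returns zero. Otherwise set

$$q_0=q_1=\frac{1-\mu\mu'\tau_0^2}{1+\mu\tau_0},\qquad q_0'=q_1'=\frac{1-\mu\mu'\tau_0^2}{1+\mu'\tau_0}. \tag{3}$$

We always write $p=1-q$ and $p'=1-q'$. For $t\ge1$, define

$$\tau_t=\nu+\alpha(1-q_tq_t'),\qquad \frac{q_{t+1}}{p_{t+1}}=\gamma+\frac{q_t'}{\mu\tau_t},\qquad \frac{q'_{t+1}}{p'_{t+1}}=\gamma+\frac{q_t}{\mu'\tau_t}. \tag{4}$$

For the estimator, $\gamma=0$ and the vectors $h_f,h_f'$ below are zero.

*Spectral start:* Let $(\hat u_f,\hat v_f)$ be a leading pair of unit singular vectors of $X_f^0=Y(b_f)$. Set

$$R^0=Y,\qquad u_f^0=u_f^1=\sqrt{q_1}\,\hat u_f,\qquad v_f^0=v_f^1=\sqrt{q_1'}\,\hat v_f.$$

*Iteration:* For $t\ge1$, the estimate is $\hat M_f^t=u_f^t(v_f^t)^{\rm T}$. With $\omega_t=\alpha(p_tq'_{t-1}+p_t'q_{t-1})/\tau_{t-1}$, compute

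$$\begin{aligned}
R_j^t&=Y_j-\sum_fb_{j,f}\hat M_f^t+\omega_tR_j^{t-1},\qquad X_f^t=R^t(b_f)+\hat M_f^t,\\
u_f^{t+1}&=p_{t+1}\Big[h_f+\frac1{\mu\tau_t}\Big(X_f^tv_f^t-\frac{\tau_t}{\tau_{t-1}}p_t'u_f^{t-1}\Big)\Big],\\
v_f^{t+1}&=p'_{t+1}\Big[h'_f+\frac1{\mu'\tau_t}\Big((X_f^t)^{\rm T}u_f^t-\frac{\tau_t}{\tau_{t-1}}p_tv_f^{t-1}\Big)\Big].
\end{aligned} \tag{5}$$

The start and each iteration cost $O(IJKF)$ arithmetic operations, with the usual cubic count for a singular value decomposition. This is the cost of the array products in one ALS sweep.

### B. An Auxiliary Version

The proof of optimality also uses a version with side information. For $\gamma>0$, it is given

$$h_f=\gamma a_f+\sqrt\gamma\,\varepsilon_f,\qquad h_f'=\gamma c_f+\sqrt\gamma\,\varepsilon'_f,$$

where $\varepsilon_f,\varepsilon_f'$ are independent copies of $a_f,c_f$. For any value of $\tau_0$, it runs (4) and (5) from

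$$q_0=q_0'=0,\quad q_1=q_1'=\tfrac{\gamma}{1+\gamma},\quad u_f^0=0,\quad v_f^0=0,\quad u_f^1=p_1h_f,\quad v_f^1=p_1'h_f'.$$

In both versions, the last two equations of (4) also hold at $t=0$.

## III. Roadmap of Results

If $\mu\mu'(\nu+\alpha)^2\ge1$, put $e_*=1$. Otherwise let $e_*$ be the unique solution in $[0,1)$ of

$$e=1-\frac{(1-\mu\mu'\tau^2)^2}{(1+\mu\tau)(1+\mu'\tau)},\qquad \tau=\nu+\alpha e. \tag{6}$$

Existence and uniqueness are proved in Lemma 1. All three theorems assume (1) and (2).

*Theorem 1 (Achievability):* If $\mu\mu'(\nu+\alpha)^2<1$, then for each fixed $t\ge1$,

$$\lim_{n\to\infty}\mathrm{MSE}(\hat M^t)=1-q_tq_t',$$

and this quantity decreases to $e_*$ as $t\to\infty$. Hence, for all $\nu\ge0$ and $\delta>0$, a limiting MSE of at most $e_*+\delta$ is achieved in $O(IJKF)$ operations. The number of iterations depends only on $\alpha,\mu,\nu,\delta$.

*Theorem 2 (Optimality):* Every sequence of estimators based on $(Y,\mathbf B)$ satisfies $\liminf\mathrm{MSE}\ge e_*$.

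Next regard $\mathbf A,\mathbf C$ as deterministic parameters, as in [1]. Let CRB denote the resulting bound on the MSE of unbiased estimators of the $M_f$. It is infinite when the Fisher information is singular.

*Theorem 3 (Comparison with the CRB):* We have $e_*\le\nu/(1-\alpha)$. If $\nu>0$, then for every $\delta>0$,

$$\Pr\Big\{\mathrm{CRB}\ge\frac{\nu}{1-\alpha}-\delta\Big\}\to1 .$$

The proof of Theorem 1 has three parts. Appendix A shows that the moments of a polynomial iteration barely change if $J$ and $F$ are first sent to infinity at a fixed ratio. Appendix B replaces the spectral start by a polynomial one. Appendix C evaluates the resulting iterated limit. Theorem 2 is proved in Appendix D, and Theorem 3 in Section V.

## IV. Discussion of Results

*Range of ranks:* The model has $F(I+K-1)$ free parameters and $IJK$ observations. For $\alpha>1$, its Fisher information is therefore singular for large $n$. For every $\alpha<1$, Theorems 1 and 3 show that a noiseless array is decomposed to any fixed mean squared accuracy in a bounded number of iterations.

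*Cubic arrays:* If $I=J=K=N$, then $\alpha=\lim 2F/N^2$. For $\nu+\alpha<2$, (6) gives

$$e_*=\tau-\frac{\tau^2}4,\qquad \tau=\frac2\alpha\Big(\sqrt{(1-\alpha)^2+\alpha\nu}-(1-\alpha)\Big).$$

Thus $O(N^5)$ operations suffice for $\beta N^2$ users, for any fixed $\beta<1/2$.

*Diversity tradeoff:* At high SNR, (6) gives $e_*=\nu/(1-\alpha)+O(\nu^2)$. In terms of the dimensions, the leading term is

$$\frac{\sigma^2(I+K)}{1-\frac FJ\big(\frac1I+\frac1K\big)}.$$

Each user in effect occupies $1/I+1/K$ of the $J$ chips. This resembles the loss factor of a decorrelating receiver [23], although here both the channels and the symbols are unknown.

*Scope:* The estimator shrinks toward zero and is biased, which is why its error can lie below the CRB. Theorem 2 supplies the matching bound for all estimators. The results are asymptotic and concern a fixed accuracy. They do not assert exact recovery at finite $n$, and they do not cover ALS itself or the fully blind model.

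## V. The Scalar Recursion and the CRB

*Lemma 1:* In either version of (4), $\tau_t$ is positive and strictly decreasing, and $q_t,q_t'$ increase. If $\nu=0$, they tend to one. If $\nu>0$, they tend to the unique fixed point $(q,q')\in(0,1)^2$, which is smooth in $(\nu,\gamma)$ for $\gamma>0$. The limiting error $1-qq'$ equals $e_*$ when $\gamma=0$. For every $\nu>0$, it tends to $e_*$ as $\gamma\downarrow0$. Finally, $e_*\le\nu/(1-\alpha)$.

*Proof:* We have $\tau_1<\tau_0$, $q_1\ge q_0$, and $q_1'\ge q_0'$. Monotonicity follows from (4) by induction. Either $\tau_t\to0$, which forces $\nu=0$ and $q_tq_t'\to1$, or the limit is a fixed point in $(0,1)^2$.

At such a fixed point, put $Q=qq'$ and $\zeta=Q/\tau$. The fixed-point equations become

$$\mu q\Big(\frac qp-\gamma\Big)=\mu'q'\Big(\frac{q'}{p'}-\gamma\Big)=\zeta,\qquad Q\Big(\frac1\zeta+\alpha\Big)=\nu+\alpha. \tag{7}$$

The first two equations define $q,q'$ as increasing functions of $\zeta>0$. Since $\zeta/\mu\le q^2/p\le 1/p-1$,

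$$\frac{d\log\zeta}{d\log q}\ge1+\frac1p\ge2+\frac\zeta\mu .$$

By concavity of $x\mapsto x/(2x+\zeta)$,

$$\frac{d\log Q}{d\log\zeta}\le\frac{\mu}{2\mu+\zeta}+\frac{\mu'}{2\mu'+\zeta}\le\frac1{1+\zeta}. \tag{8}$$

The logarithmic derivative of $1/\zeta+\alpha$ is $-1/(1+\alpha\zeta)$. As $\alpha<1$, the function $Q(1/\zeta+\alpha)$ has a strictly negative derivative. It tends to $\alpha$ at infinity. At zero it tends to infinity if $\gamma>0$, and to $(\mu\mu')^{-1/2}$ if $\gamma=0$.

This proves uniqueness and smoothness, and excludes an interior fixed point when $\nu=0$. It also shows that, as $\gamma\downarrow0$, the root $\zeta$ tends to the root for $\gamma=0$. If there is no such root, then $\zeta$ and $Q$ tend to zero.

For $\gamma=0$, solving the last two equations of (4) at a given $\tau>0$ yields (3) with $\tau$ in place of $\tau_0$. Interior fixed points therefore correspond to the solutions of (6) in $[0,1)$ with $\tau>0$. For $\nu=0$, the only solution is $e=0$.

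By (8), $Q(1/\zeta+1)$ is nonincreasing with limit one. Hence $1-Q\le Q/\zeta=\tau$, that is, $e_*\le\nu+\alpha e_*$. In the remaining case $e_*=1$, we have $\nu+\alpha\ge2$, and the same inequality holds. ■

*Proof of Theorem 3:* The first assertion is in Lemma 1. Let $k=n-1$. Let $O_f$ be an orthonormal basis matrix for the tangent space to the rank-one matrices at $M_f$. Put $D_f=b_f\otimes O_f$ and $D=[D_1,\dots,D_F]$. Then

$$\mathrm{CRB}=\frac{\sigma^2}F\operatorname{tr}(D^{\rm T}D)^{-1}.$$

Let $P_f$ project onto the orthogonal complement of the columns of the other blocks. Set $P_f=0$ if those columns are dependent. When $D$ has full column rank, the $f$th diagonal block of $(D^{\rm T}D)^{-1}$ is $(D_f^{\rm T}P_fD_f)^{-1}$. Jensen's inequality for its eigenvalues gives

$$\mathrm{CRB}\ge\frac{\sigma^2k}{F}\sum_f\frac1{\pi_f},\qquad \pi_f=\frac1k\operatorname{tr}(D_f^{\rm T}P_fD_f). \tag{9}$$

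The projector $P_f$ is independent of $(a_f,b_f,c_f)$ and has trace at most $IJK-(F-1)k$. Also,

$$O_fO_f^{\rm T}\preceq \mathrm{Id}\otimes\frac{c_fc_f^{\rm T}}{|c_f|^2}+\frac{a_fa_f^{\rm T}}{|a_f|^2}\otimes \mathrm{Id}.$$

Up to factors tending to one in probability, $\pi_f$ is thus bounded by the sum of a quadratic form in $b_f\otimes c_f$ and one in $b_f\otimes a_f$. Their matrices are partial traces of $P_f/k$ and have norm at most one. Given $P_f$, their means add up to

$$\frac{n\operatorname{tr}P_f}{k\,IJK}\le1-\alpha+o(1).$$

Their variances are $O(1/n)$, as one sees by conditioning on $b_f$ and applying the variance formula for quadratic forms twice. Hence, for every $\delta>0$, the fraction of users with $\pi_f>1-\alpha+\delta$ tends to zero in probability. Now use (9) and $\sigma^2k\to\nu$. ■

## VI. Conclusion

For the random trilinear model with one known factor matrix and proportionally growing dimensions, the minimum mean squared error is approached efficiently at every fixed SNR and every load $\alpha<1$. It is given by (6) and is asymptotically no larger than the CRB. In this setting, the CRB is therefore a performance level that a feasible receiver can meet at every load below the counting bound.

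## Appendix A: Changing the Number of Slices

We define left and right *expressions*, which are families of vectors indexed by the user. The families $a_f,\varepsilon_f$ are left expressions, and $c_f,\varepsilon'_f$ are right expressions. If $u$ is a left expression and $v,w$ are right expressions, then

$$u_f\langle v_f,w_f\rangle,\qquad \sum_g\langle b_f,b_g\rangle\,u_g\langle v_g,w_f\rangle,\qquad \sigma Z(b_f)v_f \tag{10}$$

are left expressions. Right expressions are generated symmetrically. Iteration (5) maps linear combinations of expressions to linear combinations of expressions.

An *observable* is a product of inner products of expressions, all evaluated at user $1$. Its *size* is its degree in the random entries.

Let $E_d$ denote expectation when $(J,F)$ is replaced by $(dJ,dF)$ and $\mathbf B$ has $\mathcal N(0,1/(dJ))$ entries, with $I,K,\sigma$ unchanged.

*Lemma 2:* For every observable $\mathcal O$ of size $\ell$, the limit $E_\infty\mathcal O=\lim_{d\to\infty}E_d\mathcal O$ exists. For large $n$,

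$$|E\mathcal O-E_\infty\mathcal O|\le(\kappa\ell)^{\kappa\ell}/J .$$

*Proof:* Expand $\mathcal O$ as a sum over user indices, slice indices, and row indices, the last ranging over $I$ or $K$ values. Associate two graphs with the expansion.

- The *code graph* has the user and slice indices as vertices, and one edge for each factor $b_{j,f}$.
- The *signal graph* has the user and row indices as vertices. An entry of $a_f,c_f,\varepsilon_f$, or $\varepsilon_f'$ joins its row index to $f$. An entry of $\sigma Z_j$ joins its two row indices.

Both graphs are connected. For the code graph this is immediate from (10). For the signal graph, we check inductively that every index of an expression, including its free row index, is connected to its user. In the second operation, the summed row index in $\langle v_g,w_f\rangle$ connects $g$ to $f$. In the third, the noise edge connects the new free index to that of $v_f$. The first operation is clear.

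Group the terms by the pattern of equalities among indices of the same kind. There are at most $(\kappa\ell)^{\kappa\ell}$ patterns. A pattern contributes only if each of its random entries occurs an even number of times.

Consider a contributing pattern with $\phi$ distinct users other than user $1$, $\chi$ distinct slices, and $\iota$ distinct row indices. Let it have $2b$ code factors and $2s$ other factors. Identifying vertices preserves connectedness, and the two graphs now have at most $b$ and $s$ distinct edges. Therefore

$$\phi+\chi\le b,\qquad \phi+\iota\le s. \tag{11}$$

Writing $(x)_r$ for a falling factorial, the contribution of the pattern is

$$\Theta\cdot\Big[\Big(\frac FJ\Big)^{\phi}\Psi\Big]\cdot J^{\phi+\chi-b}\cdot\frac{(F-1)_\phi\,(J)_\chi}{F^\phi J^\chi}. \tag{12}$$

Here $\Theta\le\ell^\ell$ is a product of standardized moments of code entries. The factor $\Psi$ is the number of row labelings times the expectation of the remaining factors, and does not depend on $J$ or $F$.

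Each remaining factor has variance $O(1/n)$. By (11),

$$|\Psi|\le(\kappa\ell)^{\kappa\ell}n^{\iota-s}\le(\kappa\ell)^{\kappa\ell}n^{-\phi}.$$

Since $F/J=O(n)$, the bracket in (12) is at most $(\kappa\ell)^{\kappa\ell}$. It is unchanged when $(J,F)$ becomes $(dJ,dF)$.

If $\phi+\chi<b$, the contribution is at most $(\kappa\ell)^{\kappa\ell}/J$, and it vanishes as $d\to\infty$. If $\phi+\chi=b$, every code entry present occurs exactly twice, so $\Theta=1$ for both code distributions. The last factor in (12) lies in $[1-\kappa\ell^2/J,\,1]$ and tends to one as $d\to\infty$. Summing over the patterns completes the proof. ■

## Appendix B: Replacing the Spectral Start

Assume $\mu\mu'\tau_0^2<1$, and put

$$x=\mu_n(\nu+\alpha_n),\qquad y=(1-\mu_n)(\nu+\alpha_n),\qquad \lambda^2=(1+x)(1+y),$$
$$\bar q=\frac{1-xy}{1+x},\qquad \bar q'=\frac{1-xy}{1+y}.$$

We use the following known estimates [24], [25]. Let $X=ac^{\rm T}+W$, where $a,c$ are distributed as $a_f,c_f$, and $W$ is independent of them with i.i.d. $\mathcal N(0,(\nu+\alpha_n)/n)$ entries. For each $D>0$, with probability $1-O(n^{-D})$, the singular values and leading singular vectors satisfy

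$$\begin{gathered}s_1(X)=\lambda+O(n^{-1/3}),\qquad s_2(X)\le\lambda-\kappa,\\ \langle\hat u,a\rangle=\sqrt{\bar q}+O(n^{-1/3}),\qquad \langle\hat v,c\rangle=\sqrt{\bar q'}+O(n^{-1/3}),\end{gathered} \tag{13}$$

after a joint sign change of $(\hat u,\hat v)$. The two overlaps have the same sign because their product is at least $s_1(X)-\|W\|>0$. A joint sign change does not affect $\hat M_f^t$, so we use this choice of sign from now on.

These estimates also hold for every $X_f^0$. Given $\mathbf A,\mathbf B,c_f$, the matrix $X_f^0-|b_f|^2M_f$ has independent centered Gaussian columns with covariance

$$\Sigma_f=\frac1K\sum_{g\ne f}\langle b_f,b_g\rangle^2a_ga_g^{\rm T}+\sigma^2|b_f|^2\,\mathrm{Id}.$$

Standard covariance concentration gives $\|K\Sigma_f-y\,\mathrm{Id}\|=O(n^{-1/3})$ and $|b_f|^2=1+O(n^{-1/3})$, outside an event of probability $\exp(-n^\kappa)$. Thus $X_f^0$ is within $O(n^{-1/3})$ in norm of a matrix distributed as $X$, and singular value perturbation bounds give (13).

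Gaussian concentration also gives $\max_f\|X_f^0\|\le\lambda+n^{-1/4}$ outside an event of probability $\exp(-n^\kappa)$. Set

$$m=\lceil(\log\log n)^2\rceil,\qquad m_+=\lceil\log^2n\rceil,\qquad \Lambda=\max\{1,\max_f\|X_f^0\|/\lambda\}^{2m_+}.$$

Every fixed moment of $\Lambda$ is bounded. On the exceptional event, this follows from Cauchy–Schwarz and the crude bound $E\Lambda^k\le\exp(O(\log^3n))$.

Define

$$u_f^{[l]}=\big(X_f^0X_f^{0\rm T}/\lambda^2\big)^la_f,\qquad v_f^{[l]}=\big(X_f^{0\rm T}X_f^0/\lambda^2\big)^lc_f.$$

The *polynomial start*, used only in the analysis, is

$$u_f^0=u_f^1=\sqrt{q_1/\bar q}\;u_f^{[m]},\qquad v_f^0=v_f^1=\sqrt{q_1'/\bar q'}\;v_f^{[m]} .$$

By (13), these vectors differ from the spectral ones by $O(e^{-\kappa m})$ in every fixed $L^k$. This is smaller than every negative power of $\log n$.

*Lemma 3:* Let $\tilde M_f^t$ be the output of (5) from the polynomial start. For fixed $t$,

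$$\frac1F\sum_fE\|\hat M_f^t-\tilde M_f^t\|_{\rm F}^2\to0 .$$

*Proof:* Let $\psi(z)=\sqrt{q_1}\,z/\max\{|z|,\sqrt{q_1}/2\}$, an odd Lipschitz map. On the event (13), $\psi(u_f^{[m_+]})$ is within $O(e^{-\kappa m_+})$ of the spectral start. The same construction applies to $v_f$.

A fixed number of iterations is a polynomial map of fixed degree with polynomially bounded coefficients, and $D$ is arbitrary. We may therefore replace the spectral start by this Lipschitz version. It remains to show that the iteration amplifies its difference from the polynomial start by at most a power of $\log n$.

*1) Regular functions:* Call a random variable *tame* if each fixed moment is bounded by a power of $\log n$. Products of finitely many tame variables are tame.

Collect the entries of $\mathbf A,\mathbf C,Z$ in a vector $\vartheta$, rescaled to have variance $1/n$. Call a matrix or array $\Phi$ *regular* if both of the following hold.

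- For fixed $\mathbf B$, it is a locally Lipschitz function of $\vartheta$, of polynomial growth and mean zero.
- The operator norm of its derivative $\partial\Phi$, with the Frobenius norm on the output, is tame.

We use three standard inequalities. First, for a seminorm $\mathsf N$, $k\ge1$, and an independent copy $\vartheta'$, Pisier's inequality [26] gives

$$E\,\mathsf N(\Phi)^k\le(\pi/2)^k\,E\,\mathsf N(\partial\Phi(\vartheta)\vartheta')^k. \tag{14}$$

Second, moments of a seminorm of a centered Gaussian vector increase with its covariance. Third, a centered Gaussian matrix $\Gamma$ of dimensions polynomial in $n$ satisfies [27]

$$(E\|\Gamma\|^k)^{1/k}\le\kappa\sqrt{k+\log n}\,\max\{\|E\Gamma\Gamma^{\rm T}\|,\|E\Gamma^{\rm T}\Gamma\|\}^{1/2}. \tag{15}$$

The quantities $\max_f|b_f|$ and $\|\mathbf B\|^2/n$ are tame. For a regular matrix $U=[u_f]$ and a regular array $R$, it follows that

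$$\|\mathbf B\odot U\|,\qquad \max_f|u_f|,\qquad \max_f\|R(b_f)\|\qquad\text{are tame}. \tag{16}$$

Indeed, (14) and covariance comparison reduce each claim to the case of i.i.d. $\mathcal N(0,1/n)$ entries. There the first follows from (15), and the others follow from Gaussian norm bounds and a union bound. Applying (16) to $\mathbf A$ and $\mathbf C$ shows that $Y$ is regular.

Every quantity below has mean zero, because it is odd under one of the sign changes $(\mathbf A,Z)\mapsto(-\mathbf A,-Z)$ and $(\mathbf C,Z)\mapsto(-\mathbf C,-Z)$.

*2) Both starts are regular:* Put $z_f^0=a_f$. Obtain $z_f^l$, for $l\le2m_+$, by applying $X_f^{0\rm T}/\lambda$ and $X_f^0/\lambda$ alternately. Write $H^l=[z_f^l]$. The sequence starting from $c_f$ is treated in the same way.

Condition on $\vartheta$ and $\mathbf B$. By the product rule, $\partial H^l(\vartheta)\vartheta'$ is a sum of $l+1$ Gaussian matrices. One has independent columns $P_fa_f'$, where $a_f'$ is a copy of $a_f$. Each of the others has columns $P_fG(b_f)z_f^r$ for some $r<l$, possibly with $G(b_f)$ transposed. Here $\|P_f\|\le\Lambda$ and $G=\partial Y(\vartheta)\vartheta'$.

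Since $Y$ is regular, we may take $G$ to have i.i.d. $\mathcal N(0,1/n)$ entries, at the cost of a tame factor. The columns $y_f=P_fG(b_f)z_f^r$ then satisfy

$$\|Ey_fy_f^{\rm T}\|\le\frac{\text{tame}}n,\qquad E\langle y_f,y_g\rangle=\langle b_f,b_g\rangle\langle z_f^r,z_g^r\rangle\frac{\operatorname{tr}P_f^{\rm T}P_g}{n}.$$

Recall Schur's inequality $\|P\diamond Q\|\le\|P\|\max_fQ_{ff}$ for positive semidefinite matrices. It shows that both variances in (15) for $\Gamma=[y_f]$ are at most $n$ times a tame variable. The term with independent columns obeys the same bound. By (14), $\|H^l\|^2/n$ is tame, uniformly in $l$.

Next take $\Gamma=[b_f\otimes y_f]$. The norm of $E\Gamma\Gamma^{\rm T}$ is tame because $\|\mathbf B\|^2/n$ is. For $E\Gamma^{\rm T}\Gamma$, write

$$\langle b_f,b_g\rangle^2=\frac{|b_f|^2|b_g|^2}J+\langle\Delta_f,\Delta_g\rangle,\qquad \Delta_f=b_fb_f^{\rm T}-\frac{|b_f|^2}J\mathrm{Id}.$$

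The $\Delta_f$ are independent. Their Frobenius norms are bounded outside an exponentially unlikely event, and their second-moment operator is at most $2J^{-2}\,\mathrm{Id}$. Since $F=O(J^2)$, the matrix Chernoff bound [27] shows that their Gram matrix has tame norm.

Applying Schur's inequality to the two terms gives

$$\|E\Gamma^{\rm T}\Gamma\|\le\text{tame}\cdot\big(1+\|H^r\|^2/J\big),$$

which is tame. For the term with independent columns, $E\Gamma^{\rm T}\Gamma$ is diagonal and tame. Thus $\|\mathbf B\odot H^l\|$ is tame, uniformly in $l$.

Finally, the product rule gives

$$\|\partial H^l\|\le\kappa\Lambda\Big(1+\|\partial Y\|\sum_{r<l}\|\mathbf B\odot H^r\|\Big).$$

Hence $H^l$ is regular, and so are both starts.

*3) Propagation:* Apart from linear combinations, (5) uses the following three operations and their mirror images:

$$(U,V)\mapsto\sum_fu_f\otimes b_f\otimes v_f,\qquad (R,V)\mapsto[R(b_f)v_f],\qquad (U,V)\mapsto[u_f|v_f|^2].$$

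Changing one argument changes the output, in Frobenius norm, by at most the change in that argument times a polynomial in the quantities (16).

Applied to derivatives, this shows inductively that all iterates of both runs are regular. Applied to differences, it bounds the distance between the runs at time $t$ by a tame variable times their initial distance. The latter is $O(\sqrt F\,e^{-\kappa m})$ in every fixed $L^k$. Hölder's inequality and the column bounds in (16) finish the proof. ■

## Appendix C: State Evolution

*Proposition 1:* Run (5) from the polynomial start or from the start of Section II-B. For fixed $t\ge1$, in every fixed $L^k$,

$$\langle u_1^t,a_1\rangle,\ |u_1^t|^2\to q_t,\qquad \langle v_1^t,c_1\rangle,\ |v_1^t|^2\to q_t'. \tag{17}$$

The proof uses the standard state evolution theorem twice. See [15], [16], and [17] for the following form.

*State evolution rule:* Take finitely many independent $d_1\times d_2$ matrices with i.i.d. centered Gaussian entries. Let $d_1,d_2\to\infty$, with $d_1$ and $d_2$ times the entry variance tending to positive limits $\rho_1$ and $\rho_2$. Start from independent vectors with i.i.d. Gaussian coordinates. Form a fixed number of new vectors by coordinatewise polynomials and by products $Gx$ or $G^{\rm T}y$, where $G$ is one of the matrices.

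Then the coordinate average of each vector converges in probability to the mean of an associated random variable. Initial vectors are associated with their coordinate laws, polynomials act on the associated variables, and

$$Gx\ \simeq\ \xi_x+\rho_2\sum_yE\Big[\frac{\partial x}{\partial\xi_y}\Big]y .$$

Here $\simeq$ denotes the association, and the sum is over earlier products $G^{\rm T}y$. The *Gaussian parts* $\xi_x$ are centered and jointly Gaussian, with $E\xi_x\xi_{x'}=\rho_2E[xx']$. They are independent of the initial variables and of the Gaussian parts of other matrices. The rule for $G^{\rm T}$ is the same, with $\rho_1$ in place of $\rho_2$.

*Proof of Proposition 1:* A fixed polynomial in the quantities (17) is a combination of at most $\kappa^m$ observables of size at most $\kappa m$, with coefficients at most $\kappa^m$. Since $(\kappa m)^{\kappa m}/J\to0$, Lemma 2 allows us to replace $E$ by $E_\infty$.

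*1) The limit $d\to\infty$:* Fix $n$ and apply the rule to $\mathbf B$, treating each of the $IK$ matrix positions as a separate vector. Expectations converge as well, because Lemma 2 also bounds second moments.

We obtain a model of a single user $M=ac^{\rm T}$. Put $\mathcal E^t=M-\hat M^t$ and $\mathcal E^0=M$. Let $W^t$ be the Gaussian part of $R^t(b_f)$. All covariance matrices and mean derivatives commute with orthogonal changes of basis in $\mathbb R^I$ and $\mathbb R^K$, so they are scalar. Denote the entrywise covariance of $W^r,W^s$ by $S_{rs}/n$.

For $s<t$, set

$$\Omega^*_{ts}=\frac F{IJK}\,E\operatorname{div}_{W^s}\hat M^t,\qquad \Omega_{ts}=\omega_t\delta_{s,t-1}.$$

Let $L=(\mathrm{Id}-\Omega+\Omega^*)^{-1}$, a lower triangular matrix with unit diagonal. The rule gives

$$R^t\simeq N^t+\sum_{s<t}(\Omega-\Omega^*)_{ts}R^s,$$

where the $N^t$ are Gaussian with entrywise covariance $\Xi_{rs}/n$, and $\Xi_{rs}=\nu+\alpha_nE\langle\mathcal E^r,\mathcal E^s\rangle$. Thus $R^t\simeq\sum_sL_{ts}N^s$. Applying the rule to $\mathbf B^{\rm T}$ then gives

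$$X^t=M+W^t+\sum_{s<t}L_{ts}\mathcal E^s,\qquad S=L\,\Xi\,L^{\rm T}. \tag{18}$$

Gaussian integration by parts also gives

$$\sum_{s<t}S_{rs}\Omega^*_{ts}=\alpha_nE\langle u^t,W^rv^t\rangle,\qquad r<t. \tag{19}$$

*2) The limit $n\to\infty$:* We prove by induction that

$$L_{rs}\to\delta_{r,s},\qquad S_{rs}\to\tau_{\max(r,s)}. \tag{20}$$

This holds for $r=s=0$. Assume it for indices below $t$.

The operator norms of the $X^s$, $s<t$, and the lengths of the vectors computed from them, are bounded in every fixed $L^k$. In computing $u^t,v^t$, we may therefore use $X^s=M+W^s$ with the limiting covariances. The error is $o(1)$ in $L^k$.

These $W^s$ are fixed linear combinations of independent Gaussian matrices, so the rule applies again. On the scale of vectors of length $O(1)$, it says the following.

- The Gaussian parts of $W^rv$ and $W^sw$ have limiting inner product $\mu\tau_{\max(r,s)}\langle v,w\rangle$.
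- If $v$ contains the Gaussian part of $(W^s)^{\rm T}u$ with coefficient $z$, then $W^rv$ contains the extra term $z\mu'\tau_{\max(r,s)}u$.

The mirror statements exchange $\mu$ and $\mu'$. In the remainder of this step, inner products denote their limits.

First take the start of Section II-B. We claim that, for $1\le r\le s\le t$,

$$u^s\simeq q_sa+p_s\xi^s,\qquad \langle\xi^r,\xi^s\rangle=q_r/p_r, \tag{21}$$

with Gaussian $\xi^s$ independent of $a$, and likewise for $v^s$. This holds for $s=1$, and it implies

$$\langle u^s,a\rangle=q_s,\qquad \langle u^r,u^s\rangle=q_r,\qquad \langle v^s,c\rangle=q_s',\qquad \langle v^r,v^s\rangle=q_r'. \tag{22}$$

For the inductive step, $v^s$ contains the Gaussian part of $(W^{s-1})^{\rm T}u^{s-1}$ with coefficient $p_s'/(\mu'\tau_{s-1})$. The extra term in $W^sv^s$ is therefore $(\tau_s/\tau_{s-1})p_s'u^{s-1}$, which (5) subtracts. The remaining signal coefficient is $q_{s+1}$ by (4).

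The noise $\xi^{s+1}$ is $\sqrt\gamma\,\varepsilon$ plus the Gaussian part of $W^sv^s/(\mu\tau_s)$. For $0\le r\le s$,

$$\langle\xi^{r+1},\xi^{s+1}\rangle=\gamma+\frac{\mu\tau_sq_r'}{\mu^2\tau_r\tau_s}=\frac{q_{r+1}}{p_{r+1}}.$$

This proves (21). The same two rules give

$$\langle u^t,W^rv^t\rangle=p_tq'_{t-1}+p_t'q_{t-1},\qquad r<t. \tag{23}$$

The first summand comes from the Gaussian part, and the second from the extra term.

Now take the polynomial start. By (13), it is within $o(1)$ of the spectral start for $X^0=M+W^0$. Write $q,q'$ for the values in (3). Consider the auxiliary iteration

$$\tilde u^{l+1}=\frac{p}{\mu\tau_0}\big(X^0\tilde v^l-p'\tilde u^{l-1}\big),\qquad \tilde v^{l+1}=\frac{p'}{\mu'\tau_0}\big(X^{0\rm T}\tilde u^l-p\tilde v^{l-1}\big),$$

started from $\tilde u^{-1}=0$, $\tilde u^0=qa+\sqrt{qp}\,\varepsilon$, and the corresponding right vectors.

The preceding calculation gives $\tilde u^l\simeq qa+p\tilde\xi^l$ with $|\tilde\xi^l|^2=q/p$. For $l\ge1$, it also gives

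$$|\tilde u^{l+1}-\tilde u^l|^2=\frac{p^2}{\mu\tau_0}|\tilde v^l-\tilde v^{l-1}|^2,$$

and its mirror image. Since $pp'=\mu\mu'\tau_0^2$, these squared differences contract by the factor $\mu\mu'\tau_0^2<1$ every two steps.

Consequently, as $n\to\infty$ and then $l\to\infty$,

$$X^0\tilde v^l-(1+\mu\tau_0)\tilde u^l\to0,\qquad X^{0\rm T}\tilde u^l-(1+\mu'\tau_0)\tilde v^l\to0 .$$

The spectral gap in (13), together with the known lengths and positive overlaps, shows that $(\tilde u^l,\tilde v^l)$ approaches the spectral start.

We may thus replace $(u^0,u^1)$ by $(\tilde u^{l-1},\tilde u^l)$, and similarly for $v$. The extra terms then cancel exactly as before, and the initial inner products have the required values up to errors vanishing as $l\to\infty$. Hence (22) and (23) hold for this start too.

Finally, (22) gives $E\langle\mathcal E^s,\mathcal E^t\rangle\to1-q_tq_t'$, so $\Xi_{st}\to\tau_t$ for $s\le t$. The matrix $(\tau_{\max(r,s)})_{r,s<t}$ is invertible, because $\tau_s$ is positive and strictly decreasing. Equations (19) and (23) therefore give $\Omega^*_{ts}\to\omega_t\delta_{s,t-1}$. By (18), this proves (20) through index $t$, and (22) proves (17). ■

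*Proof of Theorem 1:* Proposition 1 and symmetry among users give limiting MSE $1-q_tq_t'$ for the polynomial start. Lemma 3 transfers this to the spectral start. Lemma 1 gives the limit in $t$. When $e_*=1$, the zero estimate suffices. ■

## Appendix D: Proof of Theorem 2

For $\nu=0$ there is nothing to prove. Let $\eta=1/\nu$, and let $\mathcal D$ consist of $Y,\mathbf B$, and the side information at level $\gamma>0$.

Let $\theta$ be the vector of the $Fn$ standardized entries of $\mathbf A,\mathbf C$. The side information is equivalent to observing $\sqrt\gamma\,\theta$ in standard Gaussian noise. Define

$$i_n(\eta,\gamma)=\frac2{Fn}\,\mathsf I(\theta;\mathcal D),$$

where $\mathsf I$ is mutual information. Let $\bar a,\bar c$ be the posterior means of $a_1,c_1$, and put $m_n=E|a_1-\bar a|^2$ and $m_n'=E|c_1-\bar c|^2$. Let $T$ be the noiseless array.

In a Gaussian channel, the derivative of mutual information with respect to SNR is half the minimum mean squared error [28]. Thus

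$$\partial_\gamma i_n=\mu_nm_n+(1-\mu_n)m_n',\qquad \partial_\eta i_n=\frac1FE\|T-E[T\mid\mathcal D]\|_{\rm F}^2 .$$

Both derivatives lie in $[0,1]$.

*1) Upper bounds on the derivatives:* Let $(q,q')$ be the fixed point at $(\eta,\gamma)$, and put $e=1-qq'$. Proposition 1 and Lemma 1 give

$$\limsup m_n\le p,\qquad \limsup m_n'\le p'. \tag{24}$$

To estimate $T_j$, run the auxiliary estimator on the other $J-1$ slices. After rescaling, this is the same model with noise variance multiplied by $J/(J-1)$, a factor that does not affect the limits in Appendix C. The resulting $\hat M_f$ are independent of $Z_j$ and of row $j$ of $\mathbf B$. Use

$$\hat T_j=Y_j-w\Big(Y_j-\sum_fb_{j,f}\hat M_f\Big).$$

The total expected squared error, divided by $F$, tends to $(1-w)^2\nu/\alpha+w^2(1-q_tq'_t)$. Letting $t\to\infty$ and minimizing over $w$ gives

$$\limsup\partial_\eta i_n\le\frac e{1+\alpha\eta e}. \tag{25}$$

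*2) The bounds are tight:* Consider

$$\Phi=\mu\big[\log(1+r)-(r-\gamma)p\big]+\mu'\big[\log(1+r')-(r'-\gamma)p'\big]+\frac1\alpha\log\big(1+\alpha\eta(p+p'-pp')\big).$$

At the fixed point, with $r=q/p$ and $r'=q'/p'$, the partial derivatives in $r,r',p,p'$ vanish. Let $\Phi(\eta,\gamma)$ be the value there. The fixed point is smooth by Lemma 1, so

$$\partial_\gamma\Phi=\mu p+\mu'p',\qquad \partial_\eta\Phi=\frac e{1+\alpha\eta e}.$$

As $\eta\downarrow0$, both $\Phi$ and $i_n$ tend to $\log(1+\gamma)$. Integrating (25) and using Fatou's lemma gives

$$\liminf\big(\Phi-i_n\big)(\eta,\gamma)\ge0. \tag{26}$$

On the other hand, $i_n\ge\log(1+\gamma)$. Also $\Phi-\log(1+\gamma)\to0$ as $\gamma\to\infty$, because $p,p'\to0$ while $r-\gamma$ and $r'-\gamma$ stay bounded. With (26), this shows that for each $\gamma_0>0$,

$$\limsup_{n\to\infty}\int_{\gamma_0}^{\gamma_1}\big[\mu(p-m_n)+\mu'(p'-m_n')\big]\,d\gamma\le\Phi(\eta,\gamma_1)-\log(1+\gamma_1),$$

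and the right side tends to zero as $\gamma_1\to\infty$.

By (24) and bounded convergence, the negative parts of $p-m_n$ and $p'-m_n'$ have vanishing integrals. Hence

$$m_n\to p,\qquad m_n'\to p'\qquad\text{in }L^1(\mathcal G) \tag{27}$$

for every compact interval $\mathcal G\subset(0,\infty)$ of values of $\gamma$.

*3) Passing to the rank-one terms:* Orthogonality gives

$$E|\bar a-u_1^t|^2=E|a_1-u_1^t|^2-m_n.$$

By (17) and (27), the integral of this quantity over $\mathcal G$ vanishes as $n\to\infty$ and then $t\to\infty$. The same holds for $\bar c$. All fixed moments of $|\bar a|$ and $|\bar c|$ are bounded by Jensen's inequality. Therefore $E|\bar a|^2|\bar c|^2\to qq'$ in $L^1(\mathcal G)$.

The derivative in $\gamma$ of the total minimum mean squared error of $\theta$ is $-E\|\operatorname{Cov}(\theta\mid\mathcal D)\|_{\rm F}^2$ [29]. That error lies in $[0,Fn]$. Keeping only the $F$ covariance blocks between $a_f$ and $c_f$, we obtain

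$$\int_{\mathcal G}E\big\|E[M_1\mid\mathcal D]-\bar a\bar c^{\rm T}\big\|_{\rm F}^2\,d\gamma\le\frac n{IK}\to0 .$$

The minimum MSE given $\mathcal D$ equals $1-E\|E[M_1\mid\mathcal D]\|_{\rm F}^2$. It therefore converges to $1-qq'$ in $L^1(\mathcal G)$.

Removing side information cannot lower the minimum MSE. Average over $\mathcal G=[\gamma_0,2\gamma_0]$ and let $\gamma_0\downarrow0$. Lemma 1 gives $\liminf\mathrm{MSE}\ge e_*$. ■
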